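# The Restless Hidden Markov Bandit with Linear Rewards and Unknown Fractal Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the restless hidden Markov bandit with linear rewards, a vanishing random perturbation of the action reveals the hidden state, provided that the reward vectors come from known finite sets. We determine what state recovery costs when these sets are unknown, separated, and of box-counting dimension $\alpha$. For a fixed reward gap, the minimax regret has order $T^\alpha$ for $0<\alpha<1/2$, order $\sqrt{T\log T}$ for $\alpha=1/2$, and order $T^{(3\alpha-1)/(2\alpha)}$ for $1/2<\alpha\le1$. The upper and lower bounds match up to constant factors. A single algorithm that knows only the arms and the action set attains all these rates up to logarithmic factors. If the sets are known, the regret is at most logarithmic for every $\alpha<1$.

## I. Introduction

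### A. Preliminaries

Yemini, Leshem and Somekh-Baruch [1] study a decision maker who picks an arm $b_t$ and an action $a_t$ from a polytope, and observes only the reward

$$r_t=\langle a_t,\theta_t\rangle. \tag{1}$$

The law of $\theta_t$ depends on $b_t$ and on the state $s_t$ of a hidden Markov chain. Its support $\Theta_{b_t,s_t}$ is finite and known, and different states have disjoint supports. After a random perturbation of the action, however small, $r_t$ almost surely determines $\theta_t$ and hence $s_t$. This gives logarithmic regret against an oracle that is told the previous state.

We ask how large the perturbation must be when the map from rewards to states has to be learned. A small perturbation is cheap, but the rewards of different states may interleave so finely that telling them apart takes many samples. A large perturbation simplifies the map and loses reward at every step. We show that the dimension $\alpha$ of the supports settles this trade-off. The resulting regret rate is

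$$\Psi_\alpha(T)=\begin{cases}\log T,&\alpha=0,\\ T^{\alpha},&0<\alpha<1/2,\\ \sqrt{T\log T},&\alpha=1/2,\\ T^{(3\alpha-1)/(2\alpha)},&1/2<\alpha\le1.\end{cases} \tag{2}$$

### B. Discussion

The bound of [1] grows with the cardinality of the supports, and the extension sketched there concerns known countable sets. Other work on hidden Markov bandits estimates the model by spectral methods and competes with memoryless or belief-based policies [2]–[4]. Jin et al. [5] use the previous action and reward as a context, as we do. In block MDPs [6], a class containing the true decoder is given in advance. Here the decision maker controls the complexity of the decoder and pays for making it simpler.

The geometry of the problem is that of typical projections. Almost every linear functional is injective on a compact set of upper box dimension below $1/2$ [7], [8]. Below dimension $1$, it is injective outside a null set of any given measure [9], [10]. The regularity of the inverse is studied in [10], [11]. These results concern a known set and put no price on the direction of projection. Our Lemma 1 uses their covering argument, and both of their thresholds appear in (2).

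We also borrow three tools. Fitting a function of one observation, with another as an instrument, is the bridge function method of [12], [13]. Exponential weighting over trees goes back to [14], [15]. The proof of Lemma 4 is a discrete form of the Frostman and energy arguments of projection theory [16].

*Contributions:* We prove the upper bound (2), and a matching lower bound for every $0<\alpha\le1$. As in [1], the upper bound does not depend on the number of vertices of the action set. It needs no rank condition on the transition matrix. We then show that an unknown $\alpha$ costs only logarithmic factors, whereas adapting to unknown smoothness in continuum-armed bandits is impossible in general [17]. Finally, with known supports we extend logarithmic regret to every dimension below $1$, and show that it fails at dimension $1$. We know of no earlier regret bound for this model in terms of the dimension of the supports.

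## II. Model Formulation

The arm set $\mathcal B$ is finite. The action set $\mathcal A\subset\mathbb R^N$ is a convex polytope with vertex set $V$, and $B(a_c,\kappa)\subset\mathcal A\subset B(0,1)$, where $B$ denotes a closed Euclidean ball. A *play* is a pair $x=(b,a)\in\mathcal B\times\mathcal A$.

The chain $(s_t)_{t\ge0}$ is irreducible on a finite set $\mathcal S$, with transition matrix $P$, stationary law $\mu$ and arbitrary initial law. At time $t$ the decision maker chooses $x_t=(b_t,a_t)$, possibly at random. The chain then moves to $s_t$, a vector $\theta_t$ is drawn from $\nu_{b_t,s_t}$, and (1) is observed. The support of $\nu_{b,s}$ is a compact set $\Theta_{b,s}\subset B(0,1)$. The chain, the laws and their supports are unknown.

**Definition 1 (Regret).** For $x=(b,a)$ let

$$m(s,x)=\int\langle a,\theta\rangle\,d\nu_{b,s}(\theta),\qquad Q(s,x)=\sum_{s'}P(s,s')\,m(s',x).$$

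Put $Q^*(s)=\max_xQ(s,x)$ and $\rho^*=\sum_s\mu(s)Q^*(s)$. As in [1], the regret is $R(T)=T\rho^*-\sum_{t=1}^Tr_t$. The *loss* of step $t$ is $\Delta_t=Q^*(s_{t-1})-Q(s_{t-1},x_t)\in[0,2]$.

**Definition 2 (Instances of Dimension $\alpha$).** Let $\alpha\in[0,1]$, $\Lambda\ge1$ and $\gamma,\Delta\in(0,1]$. The class $\mathcal C_\alpha=\mathcal C_\alpha(\Lambda,\gamma,\Delta,T_M)$ consists of the instances with the following properties.

- **(A1)** For every $b$ and $\delta\in(0,1]$, at most $\Lambda\delta^{-\alpha}$ balls of radius $\delta$ suffice to cover $\bigcup_s\Theta_{b,s}$.
- **(A2)** $\operatorname{dist}(\Theta_{b,s},\Theta_{b,s'})\ge\gamma$ whenever $s\ne s'$.
- **(A3)** On $\mathcal B\times V$, the function $Q(s,\cdot)$ has a maximizer $\pi^*(s)$ that beats every other pair by at least $\Delta$.
- **(A4)** From every initial state and for every $s'$, the time $\min\{t\ge1:s_t=s'\}$ has mean at most $T_M$.

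By Kac's formula, (A4) gives $\mu(s)\ge1/T_M$ and therefore $|\mathcal S|\le T_M$.

*Notation:* Throughout, $T\ge3$. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $N,|\mathcal B|,\kappa$ and the parameters of the class. The history through time $t$, including the hidden variables, is $\mathcal F_t$.

The *cells of level $j$* are the $2^j$ dyadic intervals of length $2^{1-j}$ that partition $[-1,1]$. A *tree* is a finite partition of $[-1,1]$ obtained by repeated bisection, with a label on each part, or *leaf*. We regard a tree $f$ as a function and write $|f|$ for its number of leaves. With $q$ labels there are at most $4^{k-1}q^k$ trees with $k$ leaves, and at most $(4q)^J$ trees with $J$ or fewer leaves.

## III. Learning to Recover the State in the Restless Hidden Markov Bandit Model

Algorithm 1 first finds a short list containing the optimal plays and perturbs each of them. It then learns functions that turn one reward into rough estimates for the whole list. With these estimates it learns, while exploiting, which play should follow each reward.

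### A. The Motivation for Algorithm 1

For $v\in\mathcal A$ and $\epsilon\in(0,1]$, an *$\epsilon$-perturbation* of $v$ is $a=(1-\epsilon)v+\epsilon u$, with $u$ uniform in $B(a_c,\kappa)$. The norm

$$|z|_*=|\langle Ea,z\rangle|+\epsilon\kappa\|z\|$$

is the largest possible value of $|\langle a,z\rangle|$. It satisfies

$$\epsilon\kappa\|z\|\le|z|_*\le\|z\|,\qquad \Pr(|\langle a,z\rangle|\le\delta)\lesssim\delta/|z|_*. \tag{3}$$

For the last bound, note that $\langle a,z\rangle$ has density $\lesssim1/(\epsilon\kappa\|z\|)$. This suffices if $|z|_*\le3\epsilon\kappa\|z\|$. Otherwise $|\langle a,z\rangle|\ge|z|_*/3$ surely.

Call a set *$(L,\xi,h)$-thin* if, for each $\delta=2^{-j}$ with $0\le j\le h$, it has a finite cover by $|\cdot|_*$-balls whose radii are at least $\delta$ and sum to at most $L\delta^{1-\xi}$. By (A1) and (3), every $\Theta_{b,s}$ is $(\Lambda,\xi,h)$-thin for all $\xi\ge\alpha$ and all $h$.

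**Lemma 1.** Fix $b$, $L\ge1$ and $\xi\in[0,1]$. Let $F_s\subset\Theta_{b,s}$, $s\in\mathcal S$, be compact $(L,\xi,h)$-thin sets, and let $a$ be an $\epsilon$-perturbation of $v$. There is an $\mathcal S$-valued tree $\phi_a$ of depth at most $h$ such that

$$E|\phi_a|\lesssim L^2\sum_{j=0}^h\min\{2^{\xi j},\,2^{(2\xi-1)j}/\epsilon\}, \tag{4}$$

$$\Pr\big(\phi_a(\langle a,\theta\rangle)\ne s\big)\lesssim L\,2^{-(1-\xi)h}/\epsilon\quad\text{for all }s\text{ and }\theta\in F_s. \tag{5}$$

*Proof.* Call a cell *mixed* if it meets $\langle a,F_s\rangle$ for two different states. Starting from $[-1,1]$, bisect every mixed cell of level below $h$. Label each leaf by a state whose projection meets it, and arbitrarily if there is none. Then $|\phi_a|$ is one plus the number of mixed cells of level below $h$.

Fix $\delta=2^{-j}$ and take the covers given by thinness. After doubling the radii, we may assume that the balls covering $F_s$ have centres in $F_s$. Denote all the centres by $z_i$ and the radii by $d_i$, so that $\sum_id_i\lesssim L\delta^{1-\xi}$. The projection of ball $i$ lies in an interval of length $2d_i$ and meets at most $3d_i/\delta$ cells of level $j$. Hence $\lesssim L\delta^{-\xi}$ such cells are mixed.

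Now let balls $i$ and $k$ belong to different states. Their projections meet a common cell only if $|\langle a,z_i-z_k\rangle|\le4\max(d_i,d_k)$. By (A2) and (3), this has probability $\lesssim\max(d_i,d_k)/\epsilon$. They then share at most $3\min(d_i,d_k)/\delta$ cells. The expected number of mixed cells of level $j$ is therefore

$$\lesssim\sum_{i,k}\frac{d_id_k}{\delta\epsilon}\lesssim\frac{L^2\delta^{1-2\xi}}{\epsilon}.$$

Summing the smaller of the two bounds over $j$ proves (4).

If $\theta\in F_s$ is decoded wrongly, its leaf is mixed and has level $h$. Some ball $k$ of another state, in the cover with $\delta=2^{-h}$, then satisfies $|\langle a,\theta-z_k\rangle|\le3d_k$. A union bound, (A2) and (3) give (5). ∎

Perturbation costs order $\epsilon T$. We will pay a constant for each leaf and for each decoding error. These costs are balanced by

$$\epsilon_\xi=\Psi_\xi(T)/T,\qquad h_\xi=\lceil\min\{2,1/\xi\}\log_2T\rceil .$$

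Indeed, put

$$\Gamma_\xi=\sum_{j=0}^{h_\xi}\min\{2^{\xi j},\,2^{(2\xi-1)j}/\epsilon_\xi\}+T\,2^{-(1-\xi)h_\xi}/\epsilon_\xi .$$

The last term is at most $\Psi_\xi(T)$. The sum behaves as follows.

- For $\xi=0$, every summand is at most $1$.
- For $0<\xi<1/2$, the summands are at most $T^\xi$ and decay geometrically on both sides of $2^j=T$.
- For $\xi=1/2$, every summand is at most $\sqrt{T/\log T}$.
- For $\xi>1/2$, the summands are dominated by an increasing geometric sequence whose last term is at most $2\Psi_\xi(T)$.

Consequently

$$\Gamma_\alpha\lesssim\Psi_\alpha(T),\qquad \Gamma_\xi\lesssim\Psi_\xi(T)\log T\ \text{ uniformly in }\xi\in[0,1]. \tag{6}$$

### B. Estimation of the Expected Rewards

The algorithm has an accuracy parameter $\eta$ and a resolution parameter $H$. It fixes an arm $b_0$ and draws $K_0=\lceil2\eta^{-2}\log T\rceil$ independent actions uniformly from $B(a_c,\kappa)$. We call these actions *probes*.

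Given a finite list $\mathcal X$ of plays, a *block of size $n$* consists of $n+1$ consecutive steps with independently chosen plays. Each step is of one of three kinds, each with probability $1/3$:

1. A uniformly chosen probe is played on arm $b_0$.
2. A uniformly chosen one of the $2N$ actions $a_c\pm\kappa e_i$ is played on a uniformly chosen arm.
3. A uniformly chosen element of $\mathcal X$ is played.

At a step of kind 1, let $Z_t$ record the index of the probe and the cell of level $H$ containing $r_t$. It takes values in a set $\mathcal Z$ of size $K_02^H$. Let $p(\cdot\mid s)$ be its law given the probes, given kind 1, and given $s_t=s$. For $U\subset\mathcal Z$, $x\in\mathcal X$, a play $y$ and a tree $g$, define

$$\begin{aligned}
I_t(U)&=3\cdot\mathbf 1\{\text{kind }1,\ Z_t\in U\},\\
Y_t(b,a)&=3|\mathcal B|N\kappa^{-2}\,\mathbf 1\{\text{kind }2,\ b_t=b\}\,\langle a,a_t-a_c\rangle\,r_t,\\
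D_t(x,y,g)&=3|\mathcal X|\,\mathbf 1\{\text{kind }3,\ x_t=x\}\,g(r_t)-Y_t(y).
\end{aligned}$$

Averaging over the $2N$ actions shows that $E[Y_t(y)\mid\mathcal F_{t-1}]=Q(s_{t-1},y)$. Write $\hat E$ for the average over the $n$ pairs $(t-1,t)$ in a block. Write $\bar E$ for the expectation over one such pair when the chain is stationary.

> **Algorithm 1.** Parameters: $\eta$, $H$, and a triple $(\epsilon,J,K)$ for each round. The constant $C_0$ is that of Lemma 2.
>
> **Initialize.** Run a block of size $n_0=\lceil C_0\eta^{-7}|\mathcal Z|\rceil$ with $\mathcal X=\{(b_0,a_c)\}$. Among maps $\sigma:\mathcal Z\to\mathcal B\times V$ with at most $1/\eta$ values, maximize
> $$\hat W(\sigma)=\sum_y\hat E\big[I_{t-1}(\sigma^{-1}(y))\,Y_t(y)\big].$$
> The range of the maximizer is the *shortlist* $\mathcal M$.
>
> **In each round:**
>
> **1) Perturb.** For each $y=(b,v)\in\mathcal M$, draw $K$ independent $\epsilon$-perturbations of $v$. Paired with $b$, they are the *copies* of $y$. Let $\mathcal X$ list all copies.
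>
> **2) Calibrate.** Run a block of size $n=\lceil C_0\eta^{-7}K^2(J+|\mathcal Z|)\rceil$. For each $(x,y)\in\mathcal X\times\mathcal M$, seek a tree $g_{x,y}$ with at most $J$ leaves and labels in $\eta\mathbb Z\cap[-1,1]$ such that
> $$\max_{U\subset\mathcal Z}\big|\hat E[I_{t-1}(U)D_t(x,y,g_{x,y})]\big|\le4\eta. \tag{7}$$
> If some pair has no such tree, *reject* the round and start the next one. Otherwise *accept* it.
>
> **3) Exploit until time $T$.** A *rule* is a family $f=(f_x)_{x\in\mathcal X}$ of $\mathcal M$-valued trees, with size $|f|=\sum_x|f_x|$. It recommends $f(t)=f_{x_{t-1}}(r_{t-1})$. At the first exploitation step, all rules recommend one fixed element of $\mathcal M$. Put $G_t(y)=g_{x_t,y}(r_t)$. At time $t$, draw a rule with probability proportional to
> $$(8/\eta)^{-|f|}\exp\Big(\eta\sum_{u<t}G_u(f(u))\Big),$$
> where $u$ runs over the exploitation steps of this round. Set $y_t=f(t)$ and play a uniformly chosen copy of $y_t$.

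Let $W(\sigma)$ be $\hat W(\sigma)$ with $\bar E$ in place of $\hat E$, and set $\eta_0=\Delta/(28T_M)$. The initial block is *accurate* if $|\hat W(\sigma)-W(\sigma)|\le\eta$ for every admissible $\sigma$. A calibration block is *accurate* if $|(\hat E-\bar E)[I_{t-1}(U)D_t(x,y,g)]|\le\eta$ for all admissible $U,x,y,g$.

**Lemma 2.** There is a constant $C_0=C_0(N,|\mathcal B|,\kappa)$ such that, if $\eta\le\eta_0$ and $K\le T$, each block is accurate with conditional probability at least $1-1/T$ given everything that precedes it.

The proof is in Appendix A.

### C. Main Theorems: Bounding the Expected Regret

**Theorem 1.** Let $0\le\alpha\le1$. Given $T$ and the parameters of $\mathcal C_\alpha$, Algorithm 1 can be tuned so that $E\,R(T)\lesssim\Psi_\alpha(T)$ on every instance in $\mathcal C_\alpha$.

**Theorem 2.** There are absolute constants $\Lambda_0,c>0$ with the following property. Let $\mathcal A$ be the unit $\ell_1$ ball of $\mathbb R^2$, and let $|\mathcal B|=1$, $0<\alpha\le1$ and $T\ge9$. Every algorithm has $E\,R(T)\ge c\,\Psi_\alpha(T)$ on some two-state instance in $\mathcal C_\alpha(\Lambda_0,1/8,1/16,4)$, even if it is given $P$.

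**Theorem 3.** There is an algorithm whose only inputs are $\mathcal A$ and $\mathcal B$ and that satisfies $E\,R(T)\lesssim\Psi_\alpha(T)\log^{16}T$ for all $T$, on all classes $\mathcal C_\alpha$ simultaneously.

The theorems are proved in Sections IV, V and VI-A, respectively.

## IV. Proof of Theorem 1

Since $R(T)\le2T$, we may assume that $\alpha<1$ and that $T$ exceeds a constant depending on the class. If a block is in progress at time $T$, we let it finish, which can only increase the total loss. We bound the regret caused by

- a wrong shortlist,
- calibration,
- errors in state recovery,
- the perturbations and the initial distribution.

The tuning for Theorem 1 is

$$\eta=\eta_0,\qquad H=H_0,\qquad K=1,\qquad\epsilon=\epsilon_\alpha,\qquad J=\lceil C_1\Gamma_\alpha/\eta_0\rceil, \tag{8}$$

with constants $H_0$ and $C_1$ chosen below. For later use, the intermediate statements allow any $\eta\le\eta_0$, $H\ge H_0$ and $K\le T$.

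### A. Regret Caused by a Wrong Shortlist

Apply Lemma 1 to each probe, with $\epsilon=1$, $\xi=\alpha$, $h=H$ and $F_s=\Theta_{b_0,s}$. Since $\alpha<1$, there is a constant $H_0$ such that the probability in (5) is at most $\eta_0/2$ for $H\ge H_0$.

Let $U_s\subset\mathcal Z$ consist of the pairs of a probe and a cell on which the tree of that probe equals $s$. These sets partition $\mathcal Z$. The quantity $1-p(U_s\mid s)$ is an average of $K_0$ independent variables in $[0,1]$, each with mean at most $\eta_0/2$. By Hoeffding's inequality, with probability at least $1-T_M/T$,

$$p(U_s\mid s)\ge1-\eta_0\quad\text{for all }s. \tag{9}$$

Let $\mathcal G$ be the event that (9) holds and the initial block is accurate. Its complement contributes $\lesssim1$ to the expected loss. We have

$$W(\sigma)=\sum_{s,z}\mu(s)\,p(z\mid s)\,Q(s,\sigma(z)).$$

On $\mathcal G$, the map equal to $\pi^*(s)$ on each $U_s$ is admissible and has $W\ge\rho^*-2\eta_0$. Hence the empirical maximizer has $W\ge\rho^*-4\eta_0$. A map whose range omits some $\pi^*(s)$ has $W\le\rho^*-\Delta/T_M=\rho^*-28\eta_0$. Therefore $\pi^*(\mathcal S)\subset\mathcal M$ on $\mathcal G$.

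Under (8), the initial block loses $\lesssim\log T$. From now on we work on $\mathcal G$ and condition on the history at the start of a round.

### B. Regret Caused by Calibration

For $x=(b,a)$, a play $y$ and a tree $g$ with labels in $[-1,1]$, define the bias

$$d_{x,y,g}(s)=\sum_{s'}P(s,s')\int g(\langle a,\theta\rangle)\,d\nu_{b,s'}(\theta)-Q(s,y)\in[-2,2].$$

Conditioning on $\mathcal F_{t-1}$ gives

$$\bar E[I_{t-1}(U)D_t(x,y,g)]=\sum_s\mu(s)\,p(U\mid s)\,d_{x,y,g}(s). \tag{10}$$

**Proposition 1.** (a) If the block is accurate and the round is accepted, then the bias of every $g_{x,y}$ is at most $\Delta/4$ in absolute value at every state.

(b) There is a constant $C_1$ such that, if $\epsilon=\epsilon_\xi$ with $\xi\ge\alpha$ and $C_1K\Gamma_\xi/\eta\le J\le\eta T$, the round is accepted with probability at least $1/2$.

*Proof.* (a) Take $U=U_s$ in (10), and abbreviate the bias by $d$. By (7) and accuracy, the left side is at most $5\eta$ in absolute value. By (9), the right side is within $2\eta_0$ of $\mu(s)d(s)$. Thus $|d(s)|\le7\eta_0T_M=\Delta/4$.

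(b) For a copy $x=(b,a)$, let $\phi_x$ be the tree of Lemma 1 with $F_s=\Theta_{b,s}$ and $h=h_\xi$. Put

$$e_{x,s}=\nu_{b,s}\{\theta:\phi_x(\langle a,\theta\rangle)\ne s\},\qquad \Xi=\sum_{x\in\mathcal X}\Big(|\phi_x|+T\sum_se_{x,s}\Big).$$

Since $|\mathcal X|\le K/\eta$, Lemma 1 gives

$$E\,\Xi\lesssim K\Gamma_\xi/\eta. \tag{11}$$

Choose $C_1$ so that $\Xi\le J$ with probability at least $3/4$. On that event, every $\phi_x$ has at most $J$ leaves and every $e_{x,s}$ is at most $\eta$. Let $g(r)$ be $m(\phi_x(r),y)$ rounded toward zero to a multiple of $\eta$. Its bias is at most $3\eta$ in absolute value, so by (10) it satisfies (7) whenever the block is accurate. The acceptance probability is therefore at least $3/4-1/T\ge1/2$. ∎

Under (8) we have $J\lesssim\Psi_\alpha(T)=o(T)$, so part (b) applies. The expected number of rounds is then at most $2$. Each calibration block loses at most $2(n+1)\lesssim\Psi_\alpha(T)$. Exploitation after an inaccurate block adds at most $2$ to the expected loss of a round.

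### C. Regret Caused by Error in State Recovery

Let $\operatorname{err}(f)$ count the exploitation steps of the round at which $f(t)\ne\pi^*(s_{t-1})$.

**Lemma 3.** Suppose that $\pi^*(\mathcal S)\subset\mathcal M$ and that the conclusion of Proposition 1(a) holds. Let exploitation end at any bounded stopping time. Conditionally on the history at its start,

$$E\,\#\{t:y_t\ne\pi^*(s_{t-1})\}\lesssim\eta^{-2}\,E\inf_f\big(|f|+\operatorname{err}(f)\big).$$

The proof is in Appendix B. The infimum is inside the expectation, so the rule may be chosen in hindsight.

Take $f_x=\pi^*\circ\phi_x$. This rule errs only at the first step or after a wrongly decoded step. Given the past, a step is decoded wrongly with probability at most $\sum_{x,s}e_{x,s}$. The conditional mean of $|f|+\operatorname{err}(f)$ is thus at most $1+\Xi$. By (6) and (11), under (8) the steps with $y_t\ne\pi^*(s_{t-1})$ lose $\lesssim\Psi_\alpha(T)$ per round in expectation.

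### D. Regret Caused by the Perturbations and the Initial Distribution

An exploitation step with $y_t=\pi^*(s_{t-1})$ loses at most $2\epsilon$. Under (8), such steps lose at most $2\Psi_\alpha(T)$ in total. Finally,

$$E\,R(T)=E\sum_{t=1}^T\Delta_t+E\sum_{t=1}^T\big(\rho^*-Q^*(s_{t-1})\big). \tag{12}$$

The last term is at most $4T_M$ by the Poisson equation (17) in Appendix A. Adding the contributions proves Theorem 1. ∎

## V. Proof of Theorem 2

We place the supports so that the rewards of the two states overlap for every nearly optimal action. One support is sampled from an interval. The other is sampled from a comb whose period is the length of that interval.

### A. The Instances

Write actions as $a=(a',a'')$, with $|a'|+|a''|\le1$. Let $\mathcal S=\{+1,-1\}$ and $P(s,s)=3/4$, and start the chain from its stationary law. Then (A4) holds with $T_M=4$, and the last term of (12) vanishes.

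Fix $0<\epsilon\le1/32$ and finitely many pairs of positive integers $(m_i,M_i)$ with $\sum_iM_i\le T$. Put $\lambda_i=\epsilon/m_i$ and

$$E_{i,+}=[0,\lambda_i],\qquad E_{i,-}=\bigcup_{k=-2m_i}^{2m_i-1}\Big[k\lambda_i,\ k\lambda_i+\frac{\lambda_i}{4m_i}\Big].$$

Both sets have measure $\lambda_i$ and lie in $[-2\epsilon,2\epsilon]$. By periodicity,

$$\operatorname{Leb}\big((E_{i,+}+w)\cap E_{i,-}\big)=\frac{\lambda_i}{4m_i}\quad\text{for all }|w|\le\epsilon. \tag{13}$$

For every *tag* $(i,k)$ with $1\le k\le M_i$ and every state $s$, draw $X_{i,k,s}$ uniformly from $E_{i,s}$, independently. These points define a random instance. At each step, independently of everything else, each tag is selected with probability $1/(2T)$. With the remaining probability, which is at least $1/2$, no tag is selected. Set

$$\theta_t=\begin{cases}(X_{i,k,s_t},\ s_t/16)&\text{if tag }(i,k)\text{ is selected},\\ (s_t/2,\ 0)&\text{if no tag is selected}.\end{cases}$$

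Every realization satisfies (A2) with $\gamma=1/8$. Given $s_{t-1}=s$, the mean $(q',q'')$ of $\theta_t$ satisfies $sq'\ge1/8-1/32=3/32$ and $|q''|\le1/64$. Since $|a''|\le1-sa'$, the optimal action is $(s,0)$ and

$$\Delta_t\ge(1-s_{t-1}a_t')/16. \tag{14}$$

In particular, (A3) holds with $\Delta=1/16$.

To check (A1), we can cover either the whole interval $[-2\epsilon,2\epsilon]$, or the points of each index $i$ separately. The latter can be covered one at a time, or by covering $E_{i,\pm}$. The covering number at radius $\delta$ is therefore at most an absolute constant times

$$1+\min\Big\{\frac\epsilon\delta,\sum_im_i\Big\}+\sum_i\min\Big\{M_i,\frac{\lambda_i}\delta\Big\}. \tag{15}$$

### B. Regret Caused by Overlapping Rewards

Expectations now include the draw of the instance. Let $\mathcal H_t$ consist of the algorithm's random seed and all states, tags and vectors before time $t$. It determines $a_t$. Together with $r_t$, it determines $a_{t+1}$.

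Call a tag *fresh* if it was not selected before time $t$, and put

$$\omega_t=\sum_{(i,k)\text{ fresh}}\frac1{32Tm_i}.$$

Then $\omega_t\le\omega_1$, and $E\omega_t\ge(1-\frac1{2T})^T\omega_1\ge\omega_1/2$ for $t\le T$.

If $|a_t'|<1-\epsilon$, then $16\Delta_t\ge\epsilon$ by (14). Otherwise, condition on $\mathcal H_t$ and on the selection of a fresh tag $(i,k)$ at time $t$. Each value of $s_t$ has probability at least $1/4$. Given $s_t=s$, the variable $r_t/a_t'$ is uniform on $E_{i,s}+sa_t''/(16a_t')$. The two shifts differ by at most $\epsilon$, so by (13) the two laws have common mass $1/(4m_i)$. It follows that $s_ta_{t+1}'\le0$ with conditional probability at least $1/(16m_i)$.

In this second case, summing over the fresh tags and using (14) gives $16E[\Delta_{t+1}\mid\mathcal H_t]\ge\omega_t$. Together, the two cases yield

$$16\,E[\Delta_t+\Delta_{t+1}]\ge E\min\{\epsilon,\omega_t\}\ge\min\{\epsilon,\omega_1\}\frac{E\omega_t}{\omega_1}\ge\frac12\min\{\epsilon,\omega_1\}.$$

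Sum over $t<T$. For an absolute constant $c'>0$, some realization of the instance satisfies

$$E\,R(T)\ge c'\min\Big\{T\epsilon,\ \sum_i\frac{M_i}{m_i}\Big\}. \tag{16}$$

### C. Choice of the Parameters

We use the inequality $\min\{A,B/\delta\}\le A^{1-\xi}B^\xi\delta^{-\xi}$, valid for $\xi\in[0,1]$.

*Case $0<\alpha<1/2$.* Take one pair, with $m=1$, $M=\lfloor T^\alpha\rfloor$ and $\epsilon=T^{\alpha-1}/32$. Then $M^{1-\alpha}\lambda^\alpha\le1$, so (15) is at most $3\delta^{-\alpha}$. Both terms in (16) have order $T^\alpha$.

*Case $1/2<\alpha\le1$.* Take one pair, with $m=\lceil T^{(1-\alpha)/(2\alpha)}\rceil$, $M=T$ and $\epsilon=1/(32m)$. The middle term of (15) is at most $\delta^{-1/2}\le\delta^{-\alpha}$. Since $\lambda\le T^{-(1-\alpha)/\alpha}$, the last term is also at most $\delta^{-\alpha}$. Both terms in (16) have order $T/m$, which is the order of $\Psi_\alpha(T)$.

*Case $\alpha=1/2$.* Here we superpose logarithmically many combs. Let $k=\lfloor\frac12\log_2(T/\log T)\rfloor$ and $\epsilon=2^{-k}/32$. Take $m_i=2^i$ and $M_i=2^{k+i}$ for $0\le i<k$, so that $\sum_iM_i\le4^k\le T$. The middle term of (15) is at most $\delta^{-1/2}$. Since $\lambda_i\le1/M_i$, the last term is at most

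$$\sum_i\min\{M_i,\,1/(M_i\delta)\}\le4\delta^{-1/2},$$

by summing geometric series on both sides of $M_i=\delta^{-1/2}$. The terms in (16) are $T2^{-k}/32$ and $k2^k$. Both have order $\sqrt{T\log T}$. ∎

## VI. Extensions and Further Discussion

### A. Unknown Dimension

We now prove Theorem 3. The algorithm tries increasing guesses $\xi$ for the dimension, and abandons a round when its rewards occupy too many cells. The main point is that a guess that is too small does little harm before the round is abandoned.

Suppose first that $T$ is known. Put $\ell=\lceil\log_2T\rceil$, $\eta=1/\ell$, $H=\lceil\log_2\ell\rceil$ and $K=\ell$. For $\xi=1/\ell,2/\ell,\dots,1$ in turn, run $\ell$ rounds with $\epsilon=\epsilon_\xi$ and $J=\lceil\ell^4\Psi_\xi(T)\rceil$. Add the following rule.

> **Stopping rule.** End the round as soon as, for some copy $x$ and some $j\le h_\xi$, the exploitation rewards obtained with $x$ in this round occupy more than $\ell\,2^{\xi j}$ cells of level $j$.

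**Lemma 4.** Let $T$ exceed a constant depending on the class. Conditionally on the history at its start, on $\mathcal G$, every round satisfies

$$E\inf_f\big(|f|+\operatorname{err}(f)\big)\lesssim\ell^{11}\Psi_\xi(T),$$

whether or not $\xi\ge\alpha$. The infimum is read as zero if the round is rejected.

The proof is in Appendix C.

*Proof of Theorem 3.* We may assume that $\alpha<1$ and that $T$ is large. Then $\eta\le\eta_0$ and $H\ge H_0$, so Section IV-A, Proposition 1 and Lemma 3 apply. Also $|\mathcal Z|\lesssim\ell^4$, so the initial block loses $\lesssim\ell^{11}$.

Let $\xi^*$ be the smallest guess with $\xi^*\ge\alpha$. At this guess the stopping rule never fires, because by (A1) a copy occupies at most $3\Lambda2^{\alpha j}\le\ell2^{\xi^*j}$ cells. By (6), the hypotheses of Proposition 1(b) hold for large $T$. On $\mathcal G$, the algorithm therefore goes beyond $\xi^*$ with probability at most $2^{-\ell}\le1/T$.

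At most $\ell^2$ rounds have $\xi\le\xi^*$. In each of them, calibration loses $\lesssim\ell^{13}\Psi_\xi(T)$ and perturbation loses at most $2\Psi_\xi(T)$. By Lemmas 2–4 and Proposition 1(a), the remaining expected loss is $\lesssim\ell^{13}\Psi_\xi(T)$.

Let $\beta(\xi)$ be the exponent of $T$ in (2). It is increasing and $2$-Lipschitz, and $\xi^*\le\alpha+1/\ell$. Hence $\Psi_\xi(T)\le4\sqrt\ell\,T^{\beta(\alpha)}$ for all these guesses, and the total expected loss is $\lesssim\ell^{16}T^{\beta(\alpha)}$.

This bound holds for every initial law. For an unknown horizon, restart on epochs of lengths $4,8,16,\dots$, add the losses, and apply (12). ∎

### B. Known Supports

The next result shows that the polynomial rates below dimension $1$ come from having to learn the supports.

**Proposition 2.** If $\alpha<1$ and the supports are given, together with $T$ and the class parameters, then $E\,R(T)\lesssim\log T$ is attainable on $\mathcal C_\alpha$. For $\alpha=1$, there is an instance on which every algorithm has linear regret, even if it knows the instance.

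*Proof.* With known supports, the partition $(U_s)$ of Section IV-A is known. Run the initial block with $\eta=\eta_0$ and $H=H_0$, but maximize only over maps that take a constant value $\sigma(s)$ on each $U_s$. On $\mathcal G$, a map with some $\sigma(s)\ne\pi^*(s)$ has

$$W\le\rho^*-(1-\eta_0)\Delta/T_M<\rho^*-4\eta_0.$$

So the maximizer is $\pi^*$. Afterwards, play a fresh $(1/T)$-perturbation of $\sigma(\hat s_{t-1})$ at each step, starting from an arbitrary estimate. Compute $\hat s_t$ with the tree of Lemma 1, taking $h$ so large that the probability in (5) is at most $1/T$. These steps lose $\lesssim1$ in expectation.

For $\alpha=1$, take one comb from Section V with $m=1$ and $\epsilon=1/32$. With probability $1/2$, draw $\theta_t$ uniformly from $E_{1,s_t}\times\{s_t/16\}$. Otherwise let $\theta_t=(s_t/2,0)$. The argument of Section V-B applies with every draw fresh and $\omega_t=1/32$. ∎

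### C. Limitations

Calibration uses exhaustive search, and we make no claim of computational efficiency. The rates are sharp in $T$ for fixed class parameters and $\alpha>0$. We have not optimized the dependence on those parameters or the power of the logarithm in Theorem 3. The hard instance in Theorem 2 depends on $T$. As in the main model of [1], rewards are observed without additive noise.

## VII. Conclusion

When the supports are known, state recovery is compatible with logarithmic regret in every dimension below $1$. When they are unknown, the perturbation must be large enough to make the decoder learnable, and the minimax regret in positive dimension is given by (2). The rate changes form at dimension $1/2$, the threshold below which typical projections onto a line are guaranteed to be injective. The decision maker can attain these rates, up to logarithmic factors, without knowing the dimension.

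## Appendix A: Proof of Lemma 2

Let $\varphi:\mathcal S\to[-B,B]$. Fix a state $s^\circ$, let $\tau=\min\{t\ge1:s_t=s^\circ\}$, and put $\psi(s)=E_s\sum_{t<\tau}(\varphi(s_t)-\mu\varphi)$. The cycle formula for $\mu$ gives $\psi(s^\circ)=0$. Conditioning on the first step and using (A4),

$$\varphi-\mu\varphi=\psi-P\psi,\qquad|\psi|\le2BT_M. \tag{17}$$

Let $F_t$ be a fixed function of steps $t-1$ and $t$ of a block, with $|F_t|\le B$. Write $E_t$ for expectation given $\mathcal F_t$. Then $E_{t-2}F_t=\varphi(s_{t-2})$ for some $\varphi$ with $\mu\varphi=\bar EF$, and

$$\begin{aligned}F_t-\bar EF={}&(F_t-E_{t-1}F_t)+(E_{t-1}F_t-E_{t-2}F_t)\\&+\big(\psi(s_{t-1})-P\psi(s_{t-2})\big)+\big(\psi(s_{t-2})-\psi(s_{t-1})\big).\end{aligned}$$

The first three terms form martingale difference sequences bounded by $4BT_M$, and the fourth telescopes. For $n\zeta\ge16BT_M$, the Azuma–Hoeffding inequality gives

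$$\Pr\big(|\hat EF-\bar EF|>\zeta\big)\le6\exp\Big(-\frac{n\zeta^2}{512B^2T_M^2}\Big).$$

Below, $c$ and $C$ depend only on $N,|\mathcal B|,\kappa$. We use $T_M\le1/\eta$ and $\log T\le|\mathcal Z|$.

In a calibration block, take $B=CK/\eta$ and $\zeta=\eta$. The exponent has magnitude at least $cC_0(J+|\mathcal Z|)/\eta$. There are at most $2^{|\mathcal Z|}K\eta^{-2}(12/\eta)^J$ functions, and the logarithm of this number is at most $C(J+|\mathcal Z|)/\eta$. A union bound proves the claim when $C_0$ is large.

In the initial block, apply the inequality to the $2^{|\mathcal Z|}|\mathcal B|N$ functions $I_{t-1}(U)Y_t(b,e_i)$, with $B=C$ and $\zeta=\eta^2/\sqrt N$. The exponent has magnitude at least $cC_0|\mathcal Z|/\eta$, so a union bound again suffices. Since $Y_t(b,a)$ is linear in $a$, each of the at most $1/\eta$ nonzero terms of $\hat W(\sigma)$ then deviates by at most $\eta^2$. ∎

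## Appendix B: Proof of Lemma 3

Write $y_t^*=\pi^*(s_{t-1})$ and define

$$\Phi_t=\sum_f(8/\eta)^{-|f|}\exp\Big(\eta\sum_{u\le t}\big[G_u(f(u))-G_u(y_u^*)\big]\Big).$$

Since $|\mathcal M|\le1/\eta$, the count of trees in Section II shows that the initial value of $\Phi$ is at most $1$. Let $p_t(y)=\Pr(y_t=y\mid\mathcal F_{t-1})$. The subtracted terms are the same for all rules, so

$$\Phi_t/\Phi_{t-1}=\sum_yp_t(y)\,e^{\eta[G_t(y)-G_t(y_t^*)]}.$$

Whichever copy is played, the conditional mean of $G_t(y)$ is within $\Delta/4$ of $Q(s_{t-1},y)$. For $y\ne y_t^*$, the difference $G_t(y)-G_t(y_t^*)$ therefore has conditional mean at most $-\Delta/2$, and it lies in $[-2,2]$. Using $e^u\le1+u+u^2$ for $|u|\le1$,

$$E\big[e^{\eta[G_t(y)-G_t(y_t^*)]}\mid\mathcal F_{t-1}\big]\le1-\eta\Delta/2+4\eta^2\le1-\eta\Delta/4.$$

Since $\log u\le u-1$, we obtain

$$E[\log\Phi_t-\log\Phi_{t-1}\mid\mathcal F_{t-1}]\le-\frac{\eta\Delta}4\big(1-p_t(y_t^*)\big).$$

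Sum this up to the stopping time. On every trajectory and for every $f$, the final value of $\log\Phi$ is at least $-|f|\log(8/\eta)-2\eta\operatorname{err}(f)$. Hence

$$E\,\#\{t:y_t\ne y_t^*\}\le\frac4{\eta\Delta}\,E\inf_f\big(|f|\log(8/\eta)+2\eta\operatorname{err}(f)\big),$$

which implies the lemma. ∎

## Appendix C: Proof of Lemma 4

We generate the exploitation data in advance. For each $y=(b,v)\in\mathcal M$ and $s\in\mathcal S$, take a list of $T$ independent pairs $(\theta^i,k^i)$. Here $\theta^i$ has law $\nu_{b,s}$, and $k^i$ is independent of it and uniform on $\{1,\dots,\ell\}$. The $i$th exploitation step with $(y_t,s_t)=(y,s)$ uses copy $k^i$ and vector $\theta^i$. This reproduces the law of the process, because the copy index is independent of $s_t$ given the past and $y_t$. The lists are independent of the copies.

Let $n_{y,s}\in\{0,\dots,T\}$ be the largest $n$ for which $\{\theta^1,\dots,\theta^n\}$ is $(\ell^4,\xi,h_\xi)$-thin in the norm associated with $v$ and $\epsilon_\xi$. Denote this thin set by $F_{y,s}$.

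*Claim.* For each list, the following holds with probability at least $1-2/T$: if $n_{y,s}<T$, the rewards of the first $n_{y,s}+1$ entries fire the stopping rule.

To prove the claim, condition on the vectors and suppose that $n_{y,s}<T$. The set $F$ of the first $n_{y,s}+1$ vectors violates the covering condition at some $\delta=2^{-j}$ with $j\le h_\xi$. Let $F'$ be a maximal subset of $F$ such that every $|\cdot|_*$-ball of radius $d\ge\delta$ contains at most $d/\delta$ of its points.

Every point of $F$ lies in a ball of some radius $d\ge\delta$ that contains at least $d/(2\delta)$ points of $F'$. For a point of $F'$, take $d=\delta$. For any other point, maximality gives a ball containing it and $q$ points of $F'$, with $q+1>d/\delta\ge1$. Then $q\ge1$, and so $2q>d/\delta$.

By the finite Vitali covering lemma, these balls have a disjoint subfamily whose threefold enlargements cover $F$. The enlarged radii sum to at most $6\delta|F'|$. Since the covering condition fails,

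$$|F'|>\ell^42^{\xi j}/6.$$

Split $F'$ into sets $F'_1,\dots,F'_\ell$ according to the copy index at the first occurrence of each point. By Chernoff's bound, all of them have size at least $|F'|/(2\ell)$, except with probability at most $\ell e^{-\ell^3/48}\le1/T$. Condition on such a split.

All distances are at most $2$, and $j\le2\ell$. Summing over dyadic annuli, the defining property of $F'$ gives

$$\sum_{\theta'\in F'}\min\{1,\ \delta/|\theta-\theta'|_*\}\lesssim\ell\quad\text{for every }\theta\in F'.$$

By (3), the expected number of ordered pairs in $F'_k$ that copy $k$ sends to a common cell of level $j$ is $\lesssim\ell|F'_k|$. By Markov's inequality and the Cauchy–Schwarz inequality, with probability at least $1/2$ the number of occupied cells is

$$\gtrsim|F'_k|/\ell\gtrsim\ell^22^{\xi j}.$$

For large $T$ this exceeds $\ell2^{\xi j}$. The $\ell$ copies are independent, so all of them fail with probability at most $2^{-\ell}\le1/T$. This proves the claim.

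There are at most $\ell T_M$ lists. A constant rule has $|f|+\operatorname{err}(f)\le\ell^2+T$. Hence the event that the conclusion of the claim fails for some list contributes $\lesssim\ell$ to the expectation in the lemma.

Outside that event, every exploitation step except possibly the last uses an entry with index at most $n_{y,s}$. For each copy $x$ of $y$, let $\phi_x$ be the tree of Lemma 1 for the sets $(F_{y,s})_{s\in\mathcal S}$, and put $f_x=\pi^*\circ\phi_x$. A recommendation depends only on the preceding step. So $\operatorname{err}(f)$ is at most one plus the number of entries with $i\le n_{y,s}$, over all lists, that their assigned copy decodes wrongly.

Conditionally on the lists, the sets $F_{y,s}$ are fixed and the copies are still $\epsilon_\xi$-perturbations. Lemma 1 with $L=\ell^4$, the bound $|\mathcal X|\le\ell^2$ and (6) give

$$E|f|\lesssim\ell^{10}\Gamma_\xi\lesssim\ell^{11}\Psi_\xi(T).$$

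By (5), the expected number of wrongly decoded entries is

$$\lesssim\ell T\cdot\ell^4\,2^{-(1-\xi)h_\xi}/\epsilon_\xi\le\ell^5\Psi_\xi(T).$$

Adding these bounds proves the lemma. ∎
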